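\documentclass{siamltex}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\dd}{\,{\rm d}}
\newtheorem{remark}[theorem]{Remark}

\title{An elementary derivation of the mixed electrode--conductivity derivative in electrical impedance tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient methods for placing the electrodes in electrical impedance tomography need the mixed derivative of the measurements with respect to the electrode boundaries and the conductivity. Hyv\"onen, Sepp\"anen and Staboulis established this derivative for the complete electrode model by bootstrapping elliptic estimates in fractional Sobolev spaces. This work replaces the bootstrap by one test function: the potential minus its reflection in the roof of a thin tent over the electrode edge. The analytic prerequisites are the Lax--Milgram theorem and the Poincar\'e and trace inequalities in $H^1$. The first order shape derivative is obtained along the way. The argument covers bounded measurable conductivities and perturbations that reach the boundary, and it shows that the two differentiations commute.
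\end{abstract}

\begin{keywords}
Electrical impedance tomography, complete electrode model, shape derivative, mixed Fr\'echet derivative, hole filling
\end{keywords}

\begin{AMS}
35J25, 35Q60, 49Q12
\end{AMS}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{THE MIXED DERIVATIVE IN EIT}{THE MIXED DERIVATIVE IN EIT}

\section{Introduction}
\label{sec:intro}
In {\em electrical impedance tomography} (EIT), currents are fed into a body through electrodes on its surface, and the conductivity is inferred from the resulting voltages. The standard description of this experiment is the {\em complete electrode model} (CEM) \cite{Cheng89,Somersalo92}. To choose the electrode positions by a gradient method, one must know how the sensitivity of the voltages to the conductivity changes when the electrodes move. This is a mixed second derivative of the measurement map.

The first derivative with respect to the electrode boundaries is due to Dard\'e, Hakula, Hyv\"onen and Staboulis \cite{Darde12}; see also \cite{Hyvonen17a}. The mixed derivative is the main theoretical result of Hyv\"onen, Sepp\"anen and Staboulis \cite[Theorem~2.4]{Hyvonen14}, who assume that the conductivity is of class $C^1$ near the boundary and that its perturbations vanish there. A counterpart for the smoothened CEM of \cite{Hyvonen17b} is stated in \cite{Hyvonen24}, with a reference to \cite{Hyvonen14} for the analysis of the standard model. Neither \cite{Hyvonen14} nor \cite{Hyvonen24} proves that the order of differentiation can be reversed. We know of no other proof of the theorem.

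The difficulty is that the derivatives are integrals over the electrode edges. These have codimension two, so a general $H^1$ function has no trace on them. In \cite{Hyvonen14}, this is overcome by linearizing the potential in $H^s$, $s<2$, near the boundary \cite[Theorem~2.1]{Hyvonen14}. That step combines interior $H^2$ regularity, two successive regularity estimates for a Neumann problem, and zero extension in fractional Sobolev spaces. The trace theorem is then applied twice, and the first order formula is imported from \cite{Darde12}.

The present proof uses none of these results. We enclose the edges in a tent of width $r$ and test the equation with the difference between the potential and its mirror image in the roof. This bounds the energy in the tent by the energy just outside it, and so the energy decays like a power of $r$. Any such decay produces a trace on the edges. Moreover, the decay survives multiplication by a bounded function, so the usual linearization with respect to the conductivity goes through unchanged. No coefficient is differentiated, which is why the smoothness and support assumptions of \cite{Hyvonen14} disappear.

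The underlying devices are classical. Deducing decay from a comparison with the surrounding shell is the {\em hole filling} of Widman \cite{Widman71}, and the passage from decay to limits of averages goes back to Morrey and Campanato; see \cite{Giaquinta83}. We apply them to tents around a curve instead of balls, with a reflection in place of the usual cut-off function. The equation for the linearization error and the concluding product rule are as in \cite{Hyvonen14}, and comparing two measurement maps by reciprocity is standard in EIT. For another treatment of rough conductivities in the CEM, based on Meyers' $L^p$ estimate and concerning fixed electrodes, see \cite{Jin12}.

Section~\ref{sec:CEM} contains the whole proof of the main result, Theorem~\ref{thm:main}. The auxiliary $H^s$ theorem of \cite{Hyvonen14} is no longer needed, but Section~\ref{sec:layer} shows that it can also be obtained without a bootstrap. Section~\ref{sec:conc} concludes.

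\section{Complete electrode model}
\label{sec:CEM}
After fixing the notation, we prove the decay estimate and use it to differentiate with respect to the conductivity, the electrodes, and finally both.

\subsection{Forward problem}
Let $\Omega\subset\R^n$, $n=2,3$, be a bounded smooth domain with exterior unit normal $\nu$. The electrodes $E_1,\dots,E_M$, $M\geq2$, are nonempty, open, connected subsets of $\partial\Omega$ with smooth boundaries and disjoint closures. Their union is $E$, and their contact impedances satisfy ${\rm Re}\,z_m>0$. We write $\nu_{\partial E}$ for the exterior unit normal of $\partial E$ tangent to $\partial\Omega$, and ${\rm d}s$ for arc length on $\partial E$ (counting measure if $n=2$).

Let $K$ be the space of all $\kappa\in L^\infty(\Omega,\C^{n\times n})$ with $\kappa^{\rm T}=\kappa$, and let $\|\kappa\|_\infty$ be the essential supremum of the spectral norm. The set $\Sigma$ of conductivities consists of those $\sigma\in K$ for which there is $c>0$ such that
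\begin{equation}
\label{eq:sigma}
{\rm Re}(\sigma\xi\cdot\overline{\xi})\geq c|\xi|^2\qquad\text{for all }\xi\in\C^n,\ \text{a.e. in }\Omega .
\end{equation}
We fix an arbitrary $\sigma\in\Sigma$ and put $\Ncal=\{\sigma+\kappa \mid \kappa\in K,\ \|\kappa\|_\infty\leq c/2\}\subset\Sigma$. In this section, $C$ and the constants in $O(\cdot)$ depend only on $\Omega$, $E$, the $z_m$, $c$ and $\|\sigma\|_\infty$.

Potentials are pairs $\bv=(v,V)$ in $\HH^1=(H^1(\Omega)\oplus\C^M)/\C$, where pairs differing by a common constant are identified and the quotient norm is used. Currents belong to the space $\C^M_\diamond$ of vectors with zero sum, which is the dual of $\C^M/\C$ under the bilinear dot product. For $\varsigma\in\Ncal$, define the symmetric bilinear form
$$
B_\varsigma(\bw,\bv)=\int_\Omega\varsigma\nabla w\cdot\nabla v\dd x+\sum_{m=1}^M\frac1{z_m}\int_{E_m}(W_m-w)(V_m-v)\dd S .
$$
By the trace inequality, its second term is at most $C|\bw|_\partial|\bv|_\partial$ in modulus, where
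$$
|\bv|_\partial:=\sum_{m=1}^M\|V_m-v\|_{L^2(\partial\Omega)}\leq C\|\bv\|_{\HH^1}.
$$
The form is also coercive \cite{Somersalo92}:
\begin{equation}
\label{eq:coer}
\|\bv\|_{\HH^1}^2\leq C\,{\rm Re}\,B_\varsigma(\bv,\overline{\bv}).
\end{equation}
Indeed, take the representative with $\int_\Omega v\dd x=0$, and combine the Poincar\'e inequality with $|V_m|\leq C(\|V_m-v\|_{L^2(E_m)}+\|v\|_{H^1(\Omega)})$. By the Lax--Milgram theorem, each $I\in\C^M_\diamond$ thus determines a unique $\bu(\varsigma)=(u,U)\in\HH^1$ with
\begin{equation}
\label{eq:cem}
B_\varsigma(\bu(\varsigma),\bv)=I\cdot V\qquad\text{for all }\bv\in\HH^1 .
\end{equation}
This is the forward problem of the CEM. A tilde on a solution indicates that $I$ has been replaced by a second current pattern $\tilde I$.

\subsection{Linearization of the forward model}
Near the edges we use coordinates $(x,t,y)$: start from $x\in\partial E$, travel the signed distance $t$ along the geodesic of $\partial\Omega$ with direction $\nu_{\partial E}(x)$, and then the distance $y$ along $-\nu$. For a small $r_0\in(0,1]$, this identifies $\partial E\times[-r_0,r_0]\times[0,r_0]$ diffeomorphically with a neighborhood of $\partial E$ in $\overline\Omega$. In it, $\partial\Omega=\{y=0\}$, $E=\{y=0,\ t<0\}$ and ${\rm d}S=(1+O(|t|))\dd t\dd s$. The change of coordinates alters the $L^2$ norms of functions and gradients only by bounded factors. For $0<r\leq r_0$, the {\em tent} and its floor are
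$$
T_r=\{y>0,\ |t|+y<r\},\qquad S_r=\{y=0,\ |t|<r\}.
$$
We take $r_0$ so small that each $E_m\setminus S_{r_0}$ has positive measure. For $0<\alpha\leq1/2$, decay toward the edges is measured by the possibly infinite quantities
$$
[F]_\alpha=\|F\|_{L^2(\Omega)}+\sup_{0<r\leq r_0}r^{-\alpha}\|F\|_{L^2(T_r)},\qquad
\|\bw\|_\alpha=\|\bw\|_{\HH^1}+[\nabla w]_\alpha .
$$

\begin{lemma}
\label{lem:decay}
There is $\alpha\in(0,1/2]$ with the following property. If $\varsigma\in\Ncal$, $\bw\in\HH^1$, $F\in L^2(\Omega,\C^n)$ and $L\geq0$ satisfy
\begin{equation}
\label{eq:hyp}
\Big|B_\varsigma(\bw,\bv)-\int_\Omega F\cdot\nabla v\dd x\Big|\leq L\,|\bv|_\partial\qquad\text{for all }\bv\in\HH^1,
\end{equation}
then $\|\bw\|_\alpha\leq C([F]_\alpha+L)$.
\end{lemma}

\begin{proof}
The exponent $\alpha$ is chosen after \eqref{eq:hole}, and no constant up to that point depends on it. By homogeneity, we may assume $[F]_\alpha+L\leq1$. Then \eqref{eq:coer} and \eqref{eq:hyp} give $\|\bw\|_{\HH^1}\leq C$. Set $e(r)=\|\nabla w\|^2_{L^2(T_r)}$.

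For $r\leq r_0/2$, reflect vertically in the roof $|t|+y=r$ of the tent:
$$
\Phi(x,t,y)=\big(x,\,t,\,2(r-|t|)-y\big).
$$
This map fixes the roof, sends $T_r$ injectively into $T_{2r}\setminus T_r$, preserves ${\rm d}s\dd t\dd y$, and has a Lipschitz constant independent of $r$. Hence $w^*=w\circ\Phi$ satisfies
\begin{equation}
\label{eq:mirror}
\|\nabla w^*\|^2_{L^2(T_r)}\leq C\big(e(2r)-e(r)\big).
\end{equation}
Let $v=w-w^*$ in $T_r$ and $v=0$ elsewhere. Since $w-w^*$ vanishes on the roof, which is all of $\partial T_r\cap\Omega$, we have $v\in H^1(\Omega)$. Integrating $\partial_yv$ from the floor to the roof gives $\|v\|_{L^2(\partial\Omega)}\leq Cr^{1/2}\|\nabla v\|$; here and in the next two displays, unmarked norms are those of $L^2(T_r)$. Testing \eqref{eq:hyp} with $(\overline v,0)$ therefore yields
$$
\Big|\int_{T_r}\varsigma\nabla w\cdot\nabla\overline v\dd x\Big|\leq\|F\|\,\|\nabla v\|+C\|v\|_{L^2(\partial\Omega)}\leq Cr^\alpha\|\nabla v\| ,
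$$
and by ellipticity,
$$
\frac c2\|\nabla v\|^2\leq{\rm Re}\int_{T_r}\varsigma(\nabla w-\nabla w^*)\cdot\nabla\overline v\dd x\leq C\big(r^\alpha+\|\nabla w^*\|\big)\|\nabla v\| .
$$
Since $w=v+w^*$ in $T_r$, this and \eqref{eq:mirror} show that
\begin{equation}
\label{eq:hole}
e(r)\leq C_0\big(e(2r)-e(r)+r^{2\alpha}\big).
\end{equation}

Adding $C_0e(r)$ to both sides gives $e(r)\leq\theta(e(2r)+r^{2\alpha})$ with $\theta=C_0/(1+C_0)<1$. Choose $\alpha$ so that $q:=4^\alpha\theta<1$. Then $\phi(r)=r^{-2\alpha}e(r)$ obeys $\phi(r)\leq q\,\phi(2r)+1$ for $r\leq r_0/2$, and $\phi\leq C$ on $[r_0/2,r_0]$. By iteration, $\phi\leq C+(1-q)^{-1}$ on $(0,r_0]$.
\end{proof}

From now on, $\alpha$ is this exponent. Write $\bu=\bu(\sigma)$, and for $\kappa\in K$ define the linearized potential $\bu'=(u',U')\in\HH^1$ by
\begin{equation}
\label{eq:lin}
B_\sigma(\bu',\bv)=-\int_\Omega\kappa\nabla u\cdot\nabla v\dd x\qquad\text{for all }\bv\in\HH^1 .
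\end{equation}

\begin{proposition}
\label{prop:lin}
For $\varsigma\in\Ncal$, we have $\|\bu(\varsigma)\|_\alpha\leq C|I|$. If $\|\kappa\|_\infty\leq c/2$ and $\bp=(p,P)=\bu(\sigma+\kappa)-\bu$, then
\begin{equation}
\label{eq:linest}
\|\bu'\|_\alpha+\|\bp\|_\alpha\leq C\|\kappa\|_\infty|I|,\qquad\|\bp-\bu'\|_\alpha\leq C\|\kappa\|_\infty^2|I| .
\end{equation}
\end{proposition}

\begin{proof}
As $I\cdot V=\sum_mI_m(V_m-v)$ on $\partial\Omega$, we have $|I\cdot V|\leq C|I||\bv|_\partial$. The first claim is thus Lemma~\ref{lem:decay} with $F=0$. By \eqref{eq:cem} and \eqref{eq:lin}, the pairs $\bu'$, $\bp$ and $\bp-\bu'$ satisfy \eqref{eq:hyp} with $\varsigma=\sigma$, $L=0$ and, respectively,
\begin{equation}
\label{eq:F}
F=-\kappa\nabla u,\qquad F=-\kappa\nabla u(\sigma+\kappa),\qquad F=-\kappa\nabla p .
\end{equation}
Apply the lemma in this order, using $[\kappa\nabla w]_\alpha\leq\|\kappa\|_\infty\|\bw\|_\alpha$.
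\end{proof}

\begin{remark}
\label{rem:uniform}
The domains of the boundary integrals in $B_\varsigma$ entered these two proofs only through the constant in \eqref{eq:coer}. Hence both results hold, with the same tents and with common $\alpha$ and $C$, when each $E_m$ in $B_\varsigma$ is replaced by any measurable subset of $\partial\Omega$ containing $E_m\setminus S_{r_0}$.
\end{remark}

\subsection{Electrode shape derivatives}
On the part of $S_{r_0}$ where $x\in\partial E_m$, let $z=z_m$ and let $J\bw=W_m-w$ be the potential jump. Functions on $\partial E$ are also regarded as functions on $S_{r_0}$ that do not depend on $t$. We first show that decay gives the jump a value on the edges.

\begin{lemma}
\label{lem:trace}
If $\|\bw\|_\alpha<\infty$, the averages $A_r=\frac1{2r}\int_{-r}^rJ\bw(\,\cdot\,,t)\dd t$ converge in $L^2(\partial E)$ as $r\to0$. Their limit $\gamma\bw$ satisfies, for $0<r\leq r_0$,
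\begin{equation}
\label{eq:trace}
\|\gamma\bw\|_{L^2(\partial E)}\leq C\|\bw\|_\alpha,\qquad\|J\bw-\gamma\bw\|_{L^2(S_r)}\leq Cr^{1/2+\alpha}\|\bw\|_\alpha .
\end{equation}
\end{lemma}

\begin{proof}
Apply the trace and Poincar\'e inequalities, scaled from $r=1$, to the triangle $\{y>0,\ |t|+y<r\}$ at a fixed $x$. Integration over $x\in\partial E$ gives
\begin{equation}
\label{eq:poincare}
\|J\bw-A_r\|_{L^2(S_r)}\leq Cr^{1/2}\|\nabla w\|_{L^2(T_r)}\leq Cr^{1/2+\alpha}\|\bw\|_\alpha .
\end{equation}
Averaging $J\bw-A_r$ over $|t|<\rho$, we get $\|A_\rho-A_r\|_{L^2(\partial E)}\leq Cr^\alpha\|\bw\|_\alpha$ for $r/2\leq\rho\leq r$. A geometric series extends this to all $0<\rho\leq r$. Thus the limit exists and $\|\gamma\bw-A_r\|_{L^2(\partial E)}\leq Cr^\alpha\|\bw\|_\alpha$. The first bound in \eqref{eq:trace} follows by taking $r=r_0$, and the second follows from \eqref{eq:poincare}.
\end{proof}

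On $\partial E_m$, the expression $W_m-w$ will mean $\gamma\bw$. This agrees with the Sobolev trace used in \cite{Hyvonen14}: if $w$ is in $H^s$ near $\partial\Omega$ for some $s>1$, then $t\mapsto J\bw(\,\cdot\,,t)\in L^2(\partial E)$ is continuous, and its averages tend to its value at zero. For $a\in C^1(\partial E,\R^n)$, set
\begin{equation}
\label{eq:Q}
Q_a(\bw,\bv)=-\int_{\partial E}\frac{a\cdot\nu_{\partial E}}{z}\,\gamma\bw\,\gamma\bv\dd s,
\qquad\text{so that}\quad|Q_a(\bw,\bv)|\leq C\|a\|_\infty\|\bw\|_\alpha\|\bv\|_\alpha .
\end{equation}

The electrodes are perturbed as in \cite{Darde12,Hyvonen14}. For $x\in\partial E$, let $P_x$ project points near $x$ onto $\partial\Omega$ in the direction $\nu(x)$. For small $\|a\|_{C^1}$, the electrode $E_m^a$ is obtained by moving each $x\in\partial E_m$ to $P_x(x+a(x))$. In our coordinates, this replaces $\{t<0\}$ by $\{t<h_a(x)\}$, where
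\begin{equation}
\label{eq:graph}
h_a=a\cdot\nu_{\partial E}+O(\|a\|_{C^1}^2)\qquad\text{uniformly on }\partial E .
\end{equation}
To see this, note that $P_x(x+b)$ is smooth in $(x,b)$ by the implicit function theorem, and that its $b$-derivative at $b=0$ is the orthogonal projection onto the tangent space of $\partial\Omega$. Hence $P_x(x+a(x))$ has coordinates $(\varphi(x),\tau(x),0)$, where $\tau=a\cdot\nu_{\partial E}+O(\|a\|_\infty^2)$ and $\varphi$ is within $O(\|a\|_{C^1})$ of the identity in $C^1$. So $\varphi$ is a diffeomorphism of $\partial E$ and $h_a=\tau\circ\varphi^{-1}$. This gives \eqref{eq:graph}, because $a\cdot\nu_{\partial E}$ has Lipschitz constant $O(\|a\|_{C^1})$.

Let $B^a_\varsigma$ be the form with the electrodes $E_m^a$, and let $\bu^a=(u^a,U^a)$ solve the corresponding problem \eqref{eq:cem}. The measurement map is $R(a,\varsigma,I)=U^a\in\C^M/\C$. We now derive the formula of \cite{Darde12} for its first derivative.

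\begin{proposition}
\label{prop:shape}
For $\varsigma\in\Ncal$, the map $a\mapsto R(a,\varsigma,I)$ is Fr\'echet differentiable at the origin of $C^1(\partial E,\R^n)$, with remainder $O(\|a\|_{C^1}^{1+\alpha})|I|$. Its derivative in the direction $a$ is given by
\begin{equation}
\label{eq:shape}
\partial_aR(a,\varsigma,I)\cdot\tilde I=Q_a\big(\bu(\varsigma),\tilde\bu(\varsigma)\big),\qquad\tilde I\in\C^M_\diamond .
\end{equation}
\end{proposition}

\begin{proof}
In this proof, all forms and solutions refer to $\varsigma$. By \eqref{eq:graph}, $|h_a|\leq r:=C\|a\|_{C^1}\leq r_0$ for small $a$. The difference $D=B-B^a$ is an integral over part of $S_r$:
$$
D(\bw,\bv)=-\int_{\partial E}\frac1z\int_0^{h_a(x)}J\bw\,J\bv\,\big(1+O(r)\big)\dd t\dd s .
$$
By \eqref{eq:trace}, both $J\bw$ and $\gamma\bw$ have $L^2(S_r)$ norm at most $Cr^{1/2}\|\bw\|_\alpha$. Consequently,
$$
|D(\bw,\bv)|\leq Cr^{1/2}\|\bw\|_\alpha|\bv|_\partial,\qquad
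|(D-Q_a)(\bw,\bv)|\leq Cr^{1+\alpha}\|\bw\|_\alpha\|\bv\|_\alpha .
$$
For the second bound, replacing $J$ by $\gamma$ costs $O(r^{1+\alpha})$ by \eqref{eq:trace}. Dropping the term $O(r)$ and inserting \eqref{eq:graph} then costs $O(r^2)$.

Since $B^a(\bu^a-\bu,\bv)=D(\bu,\bv)$, the first bound, Lemma~\ref{lem:decay} and Remark~\ref{rem:uniform} give $\|\bu^a-\bu\|_\alpha\leq Cr^{1/2}|I|$. By symmetry, $B(\bu^a,\tilde\bu)=U^a\cdot\tilde I$ and $B^a(\bu^a,\tilde\bu)=I\cdot\tilde U=B(\bu,\tilde\bu)=U\cdot\tilde I$. Hence the second bound and \eqref{eq:Q} yield
$$
(U^a-U)\cdot\tilde I=D(\bu^a,\tilde\bu)=Q_a(\bu,\tilde\bu)+O(r^{1+\alpha})|I||\tilde I| .
$$
The claim follows, as $Q_a$ is linear and bounded in $a$.
\end{proof}

The main theorem is now the product rule for $Q_a$. It contains \cite[Theorem~2.4]{Hyvonen14}, which is the case where $\sigma$ is of class $C^1$ near $\partial\Omega$ and ${\rm dist}({\rm supp}\,\kappa,\partial\Omega)\geq\delta$ for a fixed $\delta>0$.

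\begin{theorem}
\label{thm:main}
Let $\sigma\in\Sigma$. The formula
\begin{align}
\label{eq:mixed}
\partial_\sigma\partial_aR[\sigma](a,\kappa,I)\cdot\tilde I=-\sum_{m=1}^M\frac1{z_m}\int_{\partial E_m}(a\cdot\nu_{\partial E})\big(&(U_m'-u')(\tilde U_m-\tilde u)\nonumber\\
&+(U_m-u)(\tilde U_m'-\tilde u')\big)\dd s,
\end{align}
where $\tilde I$ ranges over $\C^M_\diamond$, defines a bounded trilinear map $C^1(\partial E,\R^n)\times K\times\C^M_\diamond\to\C^M/\C$. For every $a\in C^1(\partial E,\R^n)$, $I\in\C^M_\diamond$ and $\kappa\in K$ with $\|\kappa\|_\infty\leq c/2$,
$$
\big\|\partial_aR(a,\sigma+\kappa,I)-\partial_aR(a,\sigma,I)-\partial_\sigma\partial_aR[\sigma](a,\kappa,I)\big\|_{\C^M/\C}\leq C\|\kappa\|_\infty^2\,|I|\,\|a\|_\infty .
$$
\end{theorem}

\begin{proof}
The right-hand side of \eqref{eq:mixed} is $Q_a(\bu',\tilde\bu)+Q_a(\bu,\tilde\bu')$. It is linear in each of $a$, $\kappa$, $I$, $\tilde I$, and it is bounded by \eqref{eq:Q} and Proposition~\ref{prop:lin}. By \eqref{eq:shape}, the dot product of the remainder with $\tilde I$ equals
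\begin{align*}
Q_a(\bu+\bp,\tilde\bu+\tilde\bp)&-Q_a(\bu,\tilde\bu)-Q_a(\bu',\tilde\bu)-Q_a(\bu,\tilde\bu')\\
&=Q_a(\bp-\bu',\tilde\bu)+Q_a(\bu,\tilde\bp-\tilde\bu')+Q_a(\bp,\tilde\bp).
\end{align*}
By the same two estimates, each of the last three terms is at most $C\|\kappa\|_\infty^2|I||\tilde I|\|a\|_\infty$ in modulus. Take the supremum over $|\tilde I|=1$.
\end{proof}

The algorithm of \cite{Hyvonen14} calls for the derivatives in the opposite order. Let $\partial_\sigma R[a,\sigma](\kappa,I)$ be the conductivity derivative for the electrodes $E_m^a$, which exists by Proposition~\ref{prop:lin} and Remark~\ref{rem:uniform}.

\begin{corollary}
\label{cor:sym}
For $\sigma\in\Sigma$, $\kappa\in K$ and small $\|a\|_{C^1}$,
\begin{align*}
\big\|\partial_\sigma R[a,\sigma](\kappa,I)-\partial_\sigma R[0,\sigma](\kappa,I)-\partial_\sigma\partial_aR[\sigma](a,\kappa,I)&\big\|_{\C^M/\C}\\
&\leq C\|a\|_{C^1}^{1+\alpha}\|\kappa\|_\infty|I| .
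\end{align*}
\end{corollary}

\begin{proof}
Assume $\|\kappa\|_\infty=1$, and for complex $\zeta$ with $|\zeta|<c/2$ put
$$
f(\zeta)=R(a,\sigma+\zeta\kappa,I)-R(0,\sigma+\zeta\kappa,I)-\partial_aR(a,\sigma+\zeta\kappa,I).
$$
The conductivity derivatives found above exist at every point of $\Sigma$ and are complex linear in $\kappa$, so $f$ is holomorphic. Proposition~\ref{prop:shape} bounds $f$ by $C\|a\|_{C^1}^{1+\alpha}|I|$. The assertion is Cauchy's estimate for $f'(0)$.
\end{proof}

\section{Linearization in a boundary layer}
\label{sec:layer}
For completeness, we also recover \cite[Theorem~2.1]{Hyvonen14}. Nothing in Section~\ref{sec:CEM} depends on it. Since the statement concerns fractional Sobolev spaces, we use two textbook facts about them.
\begin{itemize}
\item[(i)] Let $G$ be a bounded smooth open set, and let $\sigma$ be Lipschitz on $\overline G$ and satisfy \eqref{eq:sigma} there. If $\omega\in H^1(G)$ solves $-\nabla\cdot\sigma\nabla\omega+\omega=f$ in $G$ and $\nu\cdot\sigma\nabla\omega=g$ on $\partial G$ weakly, then
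$$
\|\omega\|_{H^s(G)}\leq C\big(\|f\|_{L^2(G)}+\|g\|_{H^{s-3/2}(\partial G)}\big),\qquad1\leq s\leq2 .
$$
This is the Lax--Milgram bound for $s=1$, the $H^2$ estimate of \cite[Chapter~4]{McLean00} for $s=2$, and interpolation in between.
\item[(ii)] Multiplication by the indicator function $1_{E_m}$ is bounded on $H^\mu(\partial\Omega)$ for $0\leq\mu<1/2$ \cite[Chapter~1, Section~11]{Lions72}.
\end{itemize}
No bootstrap is needed, because the trace of an $H^1$ function already lies in every space allowed in (ii).

\begin{theorem}
\label{thm:layer}
Let $\sigma\in\Sigma$ be Lipschitz near $\partial\Omega$, and let $\delta>0$. There is a smooth domain $\Omega_0\Subset\Omega$ such that, for each $s<2$,
$$
\|\bu(\sigma+\kappa)-\bu-\bu'\|_{(H^s(\Omega\setminus\overline\Omega_0)\oplus\C^M)/\C}\leq C\|\kappa\|_\infty^2|I|
$$
whenever $\kappa\in K$, $\|\kappa\|_\infty\leq c/2$ and ${\rm dist}({\rm supp}\,\kappa,\partial\Omega)\geq\delta$. Here $C$ is independent of $\kappa$ and $I$.
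\end{theorem}

\begin{proof}
We may assume $3/2\leq s<2$. Write $\varrho={\rm dist}(\,\cdot\,,\partial\Omega)$ in $\Omega$. For a small $\varepsilon<\delta/3$, the layer $G=\{\varrho<3\varepsilon\}$ and the domain $\Omega_0=\{\varrho>\varepsilon\}$ are smooth, and $\sigma$ is Lipschitz on $\overline G$. Take a smooth $\chi$ that equals $1$ where $\varrho\leq\varepsilon$ and $0$ where $\varrho\geq2\varepsilon$.

Let $(w,W)$ be any representative of $\bp-\bu'$. By \eqref{eq:F}, $B_\sigma((w,W),(\chi v,0))=0$ for all $v\in H^1(G)$. By the product rule, $\omega=\chi w$ then solves the problem in (i) with
$$
f=\chi w-\sigma\nabla w\cdot\nabla\chi-\nabla\cdot(w\,\sigma\nabla\chi),\qquad g=\sum_{m=1}^M\frac{1_{E_m}}{z_m}(W_m-w).
$$
As $s-3/2<1/2$, facts (i) and (ii) and the trace theorem give
$$
\|w\|_{H^s(\Omega\setminus\overline\Omega_0)}\leq C\big(\|w\|_{H^1(\Omega)}+|W|\big).
$$
Add $|W|$ to both sides, minimize over the representatives and use \eqref{eq:linest}.
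\end{proof}

\section{Conclusions}
\label{sec:conc}
The electrode derivatives of the CEM exist because the energy of the potential decays at some power rate toward the electrode edges, and one reflected test function proves this decay. The first order formula, the mixed derivative with its quadratic remainder, and the equality of the two mixed derivatives follow for all bounded, symmetric, uniformly elliptic complex conductivities. In particular, the continuum derivatives on which the algorithm of \cite{Hyvonen14} is based also exist for perturbations whose support meets the boundary. The convergence of their finite element approximations is a separate question and has not been addressed here.

\begin{thebibliography}{99}

\bibitem{Cheng89}
{\sc K.-S. Cheng, D. Isaacson, J. C. Newell, and D. G. Gisser},
{\em Electrode models for electric current computed tomography},
IEEE Trans. Biomed. Eng., 36 (1989), pp.~918--924.

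\bibitem{Darde12}
{\sc J. Dard\'e, H. Hakula, N. Hyv\"onen, and S. Staboulis},
{\em Fine-tuning electrode information in electrical impedance tomography},
Inverse Probl. Imaging, 6 (2012), pp.~399--421.

\bibitem{Giaquinta83}
{\sc M. Giaquinta},
{\em Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems},
Princeton University Press, 1983.

\bibitem{Hyvonen24}
{\sc N. Hyv\"onen, A. J\"a\"askel\"ainen, R. Maity, and A. Vavilov},
{\em Bayesian experimental design for head imaging by electrical impedance tomography},
SIAM J. Appl. Math., 84 (2024), pp.~1718--1741; arXiv:2312.10383.

\bibitem{Hyvonen17a}
{\sc N. Hyv\"onen, H. Majander, and S. Staboulis},
{\em Compensation for geometric modeling errors by positioning of electrodes in electrical impedance tomography},
Inverse Problems, 33 (2017), no.~3; arXiv:1605.07823.

\bibitem{Hyvonen17b}
{\sc N. Hyv\"onen and L. Mustonen},
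{\em Smoothened complete electrode model},
SIAM J. Appl. Math., 77 (2017), pp.~2250--2271; arXiv:1703.08022.

\bibitem{Hyvonen14}
{\sc N. Hyv\"onen, A. Sepp\"anen, and S. Staboulis},
{\em Optimizing electrode positions in electrical impedance tomography},
SIAM J. Appl. Math., 74 (2014), pp.~1831--1851; arXiv:1404.7300.

\bibitem{Jin12}
{\sc B. Jin and P. Maass},
{\em An analysis of electrical impedance tomography with applications to Tikhonov regularization},
ESAIM Control Optim. Calc. Var., 18 (2012), pp.~1027--1048.

\bibitem{Lions72}
{\sc J.-L. Lions and E. Magenes},
{\em Non-Homogeneous Boundary Value Problems and Applications}, vol.~I,
Springer, 1972.

\bibitem{McLean00}
{\sc W. McLean},
{\em Strongly Elliptic Systems and Boundary Integral Equations},
Cambridge University Press, 2000.

\bibitem{Somersalo92}
{\sc E. Somersalo, M. Cheney, and D. Isaacson},
{\em Existence and uniqueness for electrode models for electric current computed tomography},
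SIAM J. Appl. Math., 52 (1992), pp.~1023--1040.

\bibitem{Widman71}
{\sc K.-O. Widman},
{\em H\"older continuity of solutions of elliptic systems},
Manuscripta Math., 5 (1971), pp.~299--308.

\end{thebibliography}

\end{document}
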